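# Leave-One-Out Particle Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Monte Carlo Tree Search (PMCTS) expands $N$ trajectories in parallel, improves its policy with the new evaluations, and backs up a value from the same batch. Its evaluation guarantee lets $N\to\infty$ on a fixed tree, although the tree it builds grows with $N$. We prove a guarantee for every tree and every $N\ge3$. A leave-one-out backup evaluates the post-expansion policy with mean squared error
$$O\big(\kappa\,(A+\log\min\{S,N\})/N\big),$$
where $S$ is the number of nodes, $A$ the number of actions, and $\kappa$ measures the second moment of the importance weights. This rate is minimax optimal when $A\le\min\{S,\sqrt N\}$. The backup is exactly unbiased if one particle is withheld from the policy update. We also give a tight finite-sample bound for the original backup, and a run with two actions in which its error stays constant as $N$ grows.

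## 1 Introduction

Monte Carlo Tree Search (MCTS) turns a prior policy and a value estimate into a better policy by looking ahead in a model [2, 3]. Oren et al. [1] made this process batch-parallel. Their algorithm, PMCTS, draws $N$ independent trajectories from a proposal, evaluates their leaves, and backs up an importance-weighted average. A *retrospective* step first adjusts the weights to the policy improved with the new evaluations.

The main theorem of [1] (Theorem 1, formalized in its Appendix D.1) says that this backup consistently estimates the value of a certain post-expansion target. A companion theorem gives the rate $O_{\mathbb P}(N^{-1/2})$.

These results leave three gaps. First, the tree is held fixed as $N\to\infty$, and the proof waits until every leaf has been sampled many times. In a real search, iteration $i$ starts with up to $N(i-1)+1$ nodes, so this regime need never be reached. Second, only the last action of a trajectory is corrected, so the target is generally not the post-expansion policy. Third, the backup is biased at finite $N$. The last two points are noted in [1].

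We address all three gaps.

**(I)** We give a leave-one-out backup whose error bound holds uniformly over the size and depth of the tree. It uses the same particles and no further leaf evaluations. It evaluates either the target of [1] or the post-expansion policy itself, and is exactly unbiased for the latter when one particle is withheld from the update.

**(II)** We prove a matching lower bound for every estimator of the post-expansion value.

**(III)** For the unchanged PMCTS backup, we prove a tight finite-sample bound that implies the rate of [1]. It shows that the fixed-tree hypothesis cannot simply be dropped for that backup.

## 2 Background

### 2.1 A batch of particles

We fix an iteration $i$ and condition on the search history. The model is exact and deterministic. The tree has $S$ non-terminal nodes, each with at most $A\ge2$ actions.

A *trajectory* $\tau\in\mathcal T$ starts at the root and ends with an action $a(\tau)$ at a node $s(\tau)$. This action either is unexpanded (a *frontier* action) or leads to a known terminal state. The sets $\mathcal T(s)=\{\tau:s(\tau)=s\}$ partition $\mathcal T$, and each has at most $A$ elements.

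Let $p$ and $\mu$ be the trajectory distributions of the selection policy $\pi_i$ and the proposal $\hat\pi_i$. We write $p(s)$ and $\mu(s)$ for the probabilities of reaching $s$. We assume $\mu(\tau)>0$ for all $\tau$, as holds for the tempered proposal of PMCTS.

A particle $X_n$ consists of a trajectory $\tau_n\sim\mu$, a leaf evaluation, and the resulting return $Y_n$ from the root. Particles are i.i.d. As in [1], evaluations are unbiased and have finite second moments:
$$\mathbb E[Y_n\mid\tau_n=\tau]=m(\tau),\qquad \mathbb E[Y_n^2\mid\tau_n=\tau]\le G^2. \tag{1}$$
Here $m(\tau)$ is the true expected return of following $\tau$ and then the prior policy.

When several particles reach one leaf, PMCTS keeps the node created by one of them [1, Appendix E]. We break this tie by giving each particle an independent uniform *ticket* in $[0,1]$. In a set $B$ of particles, a particle is *stored* if it has the smallest ticket among those with its trajectory. We write $B_n=\{X_1,\dots,X_n\}$.

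### 2.2 Post-expansion policies

Before backpropagation, PMCTS updates the policy at each parent of a new leaf [1, Equation 10]:
$$\pi^B(a\mid s)\propto\pi_{\rm prior}(a\mid s)\exp\big(\beta(s)\,q^B(s,a)\big). \tag{2}$$
The values $q^B(s,\cdot)$ include the newly stored evaluations at $s$. Unexpanded actions receive a completed value $v_{\rm mix}(s)$. We use only one property of (2).

**Locality.** *For each node $s$, the distribution $\pi^B(\cdot\mid s)$ is a fixed function of the trajectories and evaluations of the stored particles in $\mathcal T(s)$.*

The function may be discontinuous and may depend on the history. Locality therefore covers any improvement operator, including the greedy one. Appendix B.4 treats the variant of (2) that averages duplicate evaluations.

There are two trajectory weightings:
$$g_+^B(\tau)=\prod_{(s,a)\in\tau}\pi^B(a\mid s),\qquad g_{\rm ret}^B(\tau)=p(s(\tau))\,\pi^B(a(\tau)\mid s(\tau)).$$
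For terminal trajectories, $g^B_{\rm ret}(\tau)=p(\tau)$. The first weighting is the trajectory distribution of the post-expansion policy. The second is the one in [1], with its formula extended to frontier actions that the batch missed.

For either weighting $g$, put $w^B=g^B/\mu$ and
$$\theta(B)=\sum_\tau g^B(\tau)m(\tau),\qquad Z(B)=\sum_\tau g^B(\tau),\qquad \chi(B)=\sum_\tau\frac{g^B(\tau)^2}{\mu(\tau)}.$$
The value of the post-expansion policy is $V_+=\theta_+(B_N)$. The target of [1] is $V_{\rm ret}=\theta_{\rm ret}(B_N)/Z_{\rm ret}(B_N)$. The PMCTS backup is
$$\nu^{\rm P}=\frac{\sum_n w_{\rm ret}^{B_N}(\tau_n)Y_n}{\sum_n w_{\rm ret}^{B_N}(\tau_n)}. \tag{3}$$
When discussing these two ratios we assume their denominators are positive, as they are under (2).

Our bounds use
$$\kappa=\max_{N-2\le n\le N}\big(\mathbb E\,\chi(B_n)^2\big)^{1/2},\qquad W=\sup_{B,\tau}w^B(\tau),\qquad \Lambda=A+\ln\min\{S,N\}.$$
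Note that $\kappa\le W^2$. For comparison, importance sampling with a *second, independent* batch would estimate $V_+$ with mean squared error (MSE) at most $G^2\kappa/N$.

## 3 Leave-One-Out Particle Monte Carlo Tree Search

In (3), a stored evaluation is used twice: it sets a weight, and it is then multiplied by that weight. Lucky evaluations count for too much, an instance of the optimizer's curse [4]. We keep selection and expansion as they are and change only the backup.

**Leave-one-out weighting:** Each particle receives the weight that the other particles would have given it:
$$\hat\theta=\frac1N\sum_{n=1}^N w^{B_N\setminus\{X_n\}}(\tau_n)\,Y_n. \tag{4}$$
We estimate $V_+$ by $\hat\theta_+$. We estimate $V_{\rm ret}$ by $\hat\theta_{\rm ret}/Z_{\rm ret}(B_N)$, whose denominator is computed exactly from the tree.

**Parallel computation:** Deleting an unstored particle changes nothing. Deleting a stored particle changes the policy only at the last node of its trajectory. Thus (4) needs at most one extra application of the improvement operator per particle, and these can all run in parallel. Appendix A gives pseudocode.

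## 4 Theoretical Analysis

We state three results at the root. Each also holds at any other node, with $N$ replaced by the number of particles that visit it. Formal statements and proofs are in Appendix B.

**Theorem 1 (Improved-policy evaluation on any tree (informal)).** *For every tree, every local update and every $N\ge3$, the leave-one-out backup estimates $V_+$ with MSE $O(G^2\kappa\Lambda/N)$, and also $O(G^2AW^2/N)$. The same bounds hold for $V_{\rm ret}$, up to its normalizer. The backup $\hat\theta_+$ is exactly unbiased for the value of the policy updated with the first $N-1$ particles.*

*Intuition.* The weight of a trajectory depends on stored particles along its whole length, so one expects the error to grow with depth. But influence only travels down the tree, so two particles can influence *each other* only if they end at the same node. The remaining correlations can be charged to steps at which a trajectory leaves the proposal's most likely action. Each such step at least halves its proposal probability, which makes the charges summable.

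**Theorem 2 (Optimality (informal)).** *If $A\le\min\{S,\sqrt N\}$, the minimax MSE for $V_+$ over trees and local updates has order $G^2\min\{1,\kappa\Lambda/N\}$. The lower bound holds even for exact evaluations.*

*Intuition.* A local update can steer the policy toward whatever the batch failed to resolve. This can be an unusually likely leaf that was missed, which gives the logarithm. It can also be a group of siblings that share one unknown bit, which gives the term $A$.

**Theorem 3 (The original backup (informal)).** *With weights bounded above and below, the root MSE of the PMCTS backup is $O(\sqrt{A/N}+K/N)$, where $K$ is the number of distinct trajectories in the batch. For two actions, this order is attained in actual runs. In one such run with the default search constants, the root MSE at iteration $\log_2N$ exceeds $0.12$ whenever $N\ge4$ is a power of two.*

*Intuition.* Each distinct trajectory contributes one evaluation that is weighted by itself. The resulting bias is negligible when almost all particles are duplicates, as happens on a fixed tree. It can persist when most particles are distinct, which is what PMCTS aims for.

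## 5 Related Work

The closest work is [1], whose model, moment assumptions and retrospective target we keep. Its asymptotic proof allows arbitrary dependence of the update on the batch. We instead use the locality of the update that PMCTS performs. The policy-improvement view of MCTS comes from [2, 3]. Non-asymptotic analyses such as [5] study a different question, convergence over many sequential iterations.

For a target fixed in advance, finite-sample bounds for self-normalized importance sampling are known [6], as are bias reductions [7]. Ma et al. [8] give minimax rates for bandit evaluation, in which unobserved actions also play a central role. These results do not cover a target computed from the sample.

Leave-one-out estimation of data-dependent quantities goes back to Good [9]. Rogers and Wagner [10] and Devroye and Wagner [11] bound its error for local classifiers, and Step 1 of our main proof is their covariance argument. Gupta and Kallus [12] use leave-one-out corrections across many small optimization problems. Other approaches to evaluating a policy on its training data appear in [13, 14]. Feldman et al. [15] place missing-mass and test-error estimation in a common framework.

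Applied directly to a tree of depth $H$, the counting argument of [10, 11] charges for all $AH$ stored particles that can affect a weight, and it needs a uniform bound on the weights. Our contribution is to remove both requirements and to show that the resulting rate is optimal. The proof borrows the heavy–light decomposition of [16]. The tail bound in Lemma 1 is of the kind known for stable sample compression [17]. The use of parities to obstruct risk estimation is due to Gastpar et al. [18].

## 6 Conclusions and Future Work

One batch of particles can both improve a search policy and evaluate it, on a tree of any size or depth. In the range covered by Theorem 2, the worst-case cost relative to a fresh batch is a factor of order $A+\log\min\{S,N\}$, until the error becomes constant.

The results have limits. They concern evaluation accuracy, and we have not measured playing strength. The quantity $\kappa$ can be large on deep trees with a poorly matched proposal. Our lower bound ranges over all local updates, so smoother updates may allow smaller error. Evaluating the policy obtained after full backpropagation, which is not local, is left to future work.

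## References

[1] Y. Oren, V. Vadocz, J. A. de Vries, W. Böhmer, M. T. J. Spaan, H. Baier. Particle Monte Carlo Tree Search. arXiv:2605.08982, 2026.

[2] J.-B. Grill et al. Monte-Carlo tree search as regularized policy optimization. ICML, 2020.

[3] I. Danihelka, A. Guez, J. Schrittwieser, D. Silver. Policy improvement by planning with Gumbel. ICLR, 2022.

[4] J. E. Smith, R. L. Winkler. The optimizer's curse. *Management Science*, 2006.

[5] D. Shah, Q. Xie, Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213.

[6] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.

[7] G. Cardoso et al. BR-SNIS: bias reduced self-normalized importance sampling. NeurIPS, 2022.

[8] C. Ma, B. Zhu, J. Jiao, M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

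[9] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

[10] W. H. Rogers, T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 1978.

[11] L. Devroye, T. J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 1979.

[12] V. Gupta, N. Kallus. Data-pooling in stochastic optimization. arXiv:1906.00255.

[13] V. Gupta, M. Huang, P. Rusmevichientong. Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438.

[14] Z. Jia, K. Imai, M. L. Li. Cramming contextual bandits for on-policy statistical evaluation. arXiv:2403.07031.

[15] V. Feldman, S. Kale, V. Raman, K. Talwar, A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

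[16] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

[17] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[18] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658.

## Appendix A: Pseudocode

**Leave-one-out backup for the post-expansion policy**

1. Select and expand $N$ particles as in PMCTS. Compute $\pi^{B_N}$ at the parents of new leaves.
2. For each particle $n$ in parallel, compute the policy at $s(\tau_n)$ without $X_n$. If $X_n$ is stored, substitute the evaluation with the next smallest ticket at its leaf. If there is none, treat the leaf as unexpanded.
3. For each node $s$ on $\tau_n$, let $w_n(s)$ be the product of the policy-to-proposal ratios from $s$ onward. Use the policy from step 2 for the last action and $\pi^{B_N}$ for the others.
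4. At each visited node $s$, average $w_n(s)$ times the return from $s$ over the particles that visit $s$.

## Appendix B: Formal Theoretical Analysis

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $\|\cdot\|_2$ for the $L^2$ norm. The upper bounds apply to any function $Y$ of a particle's trajectory and evaluation that satisfies (1), with $m$ its conditional mean. Note that $|m|\le G$.

### B.1 Improved-policy evaluation on any tree

**Theorem 4 (Improved-policy evaluation on any tree (formal)).** *Let $N\ge3$, and assume (1) and locality. Let $g$ be $g_+$ or $g_{\rm ret}$, and put $\varepsilon=\min\{\kappa\Lambda,AW^2\}/N$. Then*
$$\mathbb E\hat\theta=\mathbb E\,\theta(B_{N-1}),\qquad \mathbb E\big(\hat\theta-\theta(B_n)\big)^2\lesssim G^2\varepsilon\quad\text{for }n\in\{N-1,N\}.$$

The proof studies the *insertion* of $X_{n+1}$ into $B_n$, for $n\in\{N-2,N-1\}$. Let $\sigma=s(\tau_{n+1})$, and let $I$ indicate that $X_{n+1}$ is stored in $B_{n+1}$. Unprimed quantities refer to $B_n$ and primed ones to $B_{n+1}$. By locality, the policy changes only at $\sigma$, and
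$$|\pi'(a\mid\sigma)-\pi(a\mid\sigma)|\le I\,\big(\pi'(a\mid\sigma)+\pi(a\mid\sigma)\big). \tag{5}$$

**Lemma 1 (Insertion).** *Let $b_s(B)\ge0$ be symmetric functions of the particles, with $\sum_sb_s(B)\le4\chi(B)$ and $\sum_s\sup_Bb_s(B)\le4W^2$. Then $\mathbb E[I(b_\sigma+b'_\sigma)]\lesssim\varepsilon$.*

*Proof.* We have $n\ge N/3$. The particles of $B_{n+1}$ are exchangeable, and each $\mathcal T(s)$ contains at most $A$ stored ones. Hence
$$\mathbb E[Ib'_\sigma]\le\frac A{n+1}\,\mathbb E\sum_sb'_s\lesssim\frac{A\kappa}N.$$
The same argument applied to the constants $\sup_Bb_s(B)$ gives $\mathbb E[I(b_\sigma+b'_\sigma)]\lesssim AW^2/N$. It remains to show that $\mathbb E[Ib_\sigma]\lesssim\kappa\Lambda/N$.

Let $u_\tau$ be the smallest ticket on $\tau$ in $B_n$, with $u_\tau=1$ if there is none. Put $z_s=\sum_{\tau\in\mathcal T(s)}\mu(\tau)u_\tau$. Then $\mathbb P(I=1,\sigma=s\mid B_n)=z_s$, so Cauchy–Schwarz gives
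$$\mathbb E[Ib_\sigma]=\mathbb E\sum_sz_sb_s\le4\kappa\,\big\|\max_sz_s\big\|_2 .$$

Fix an integer $j\ge0$ and suppose $nz_s\ge j+A$. Rounding down loses at most $A$ in total. So there are integers $0\le j_\tau\le n\mu(\tau)u_\tau$, for $\tau\in\mathcal T(s)$, with sum $j$.

There are at most $2^{j+A}$ nonnegative integer vectors with this sum. For a fixed vector with $j_\tau\le n\mu(\tau)$, the inequalities require every particle to avoid the trajectory–ticket pairs
$$\{(\tau,u):\tau\in\mathcal T(s),\ u<j_\tau/(n\mu(\tau))\}.$$
This set has probability $j/n$, so all particles avoid it with probability at most $e^{-j}$.

The event $nz_s\ge j+A$ is possible only if $\mu(\mathcal T(s))\ge1/n$. This holds for at most $\min\{S,N\}$ nodes. Therefore
$$\mathbb P\big(n\max_sz_s\ge j+A\big)\le\min\{S,N\}\,2^A(2/e)^j.$$
The right side is at most one at $j=\lceil4\Lambda\rceil$ and then decays geometrically. Thus $\|\max_sz_s\|_2\lesssim\Lambda/N$. ∎

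At each node, fix a *heavy* action $h(s)$ that maximizes $\hat\pi_i(\cdot\mid s)$. All other actions are *light*, and have proposal probability at most $1/2$.

**Lemma 2 (Light actions).** *Let $g=g_+$, write $g^B(s)$ for its reach probability, and define*
$$\ell_s(B)=g^B(s)^2\big(1-\pi^B(h(s)\mid s)\big).$$
*Then $\ell_s$ satisfies the hypotheses of Lemma 1.*

*Proof.* Draw a trajectory from $g^B$. Then $\sum_s\ell_s(B)$ is the expected sum of $g^B(s)$ over the nodes where this trajectory takes a light action. At the $(k+1)$-th such node, $\mu(s)\le2^{-k}$. Cauchy–Schwarz gives $g^B(s)\le\sqrt{\chi(B)\mu(s)}$, and also $\chi(B)\ge1$. Hence
$$\sum_s\ell_s(B)\le\sqrt{\chi(B)}\sum_{k\ge0}2^{-k/2}\le4\chi(B).$$

Since $g^B\le W\mu$ on trajectories, we also have
$$\ell_s(B)\le W^2\mu(s)^2\big(1-\hat\pi_i(h(s)\mid s)\big).$$
The preceding argument, applied to $\hat\pi_i$ (for which $\chi=1$), bounds the sum of the right sides by $4W^2$. ∎

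*Proof of Theorem 4.*

**Step 1: reduction to two particles.** Define
$$\xi_k=w^{B_N\setminus\{X_k\}}(\tau_k)Y_k-\theta(B_N\setminus\{X_k\}).$$
Given the other particles, $\xi_k$ has mean zero. This proves $\mathbb E\hat\theta=\mathbb E\theta(B_{N-1})$. Also $\mathbb E\xi_k^2\le G^2\kappa$.

Let $\Psi=\{X_3,\dots,X_N\}$. For $\{j,k\}=\{1,2\}$, put $\sigma_j=s(\tau_j)$ and
$$\Delta_{jk}=\big(w^{\Psi\cup\{X_k\}}(\tau_j)-w^\Psi(\tau_j)\big)Y_j,\qquad \delta_k=\theta(\Psi\cup\{X_k\})-\theta(\Psi).$$
Then $\xi_j=\xi_j^0+\Delta_{jk}-\delta_k$, where $\xi_j^0=w^\Psi(\tau_j)Y_j-\theta(\Psi)$.

Integrating out $X_1$ shows that $\mathbb E\xi_1\xi_2^0=\mathbb E\xi_1^0\xi_2^0=0$. Integrating out $X_2$ shows that $\mathbb E\xi_1^0\xi_2=0$. Thus
$$\mathbb E\xi_1\xi_2=\Gamma:=\mathbb E\big[(\Delta_{12}-\delta_2)(\Delta_{21}-\delta_1)\big].$$
By exchangeability and the triangle inequality, for $n\in\{N-1,N\}$,
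$$\|\hat\theta-\theta(B_n)\|_2\le\sqrt{G^2\kappa/N+|\Gamma|}+2\,\|\theta(B_N)-\theta(B_{N-1})\|_2 .$$
Since $\kappa/N\le\varepsilon$, it suffices to prove
$$\mathbb E(\theta'-\theta)^2\lesssim G^2\varepsilon\ \text{ for each insertion},\qquad|\Gamma|\lesssim G^2\varepsilon. \tag{6}$$
Adding $X_1$ or $X_2$ to $\Psi$ has the law of an insertion with $n=N-2$.

**Step 2: particles that end at the same node.** The functions
$$c_s(B)=\sum_{\tau\in\mathcal T(s)}g^B(\tau)^2/\mu(\tau)$$
sum to $\chi(B)$ and satisfy $c_s\le W^2\mu(\mathcal T(s))$. So Lemma 1 applies to them.

For $\tau\in\mathcal T(\sigma)$, inequality (5) gives $(g'-g)^2\le I(g'+g)^2\le2I(g'^2+g^2)$. Hence
$$\mathbb E\sum_{\tau\in\mathcal T(\sigma)}\frac{(g'(\tau)-g(\tau))^2}{\mu(\tau)}\le2\,\mathbb E[I(c_\sigma+c'_\sigma)]\lesssim\varepsilon. \tag{7}$$
Integrating out $X_1$ and using (1) and (7), we obtain
$$\mathbb E\big[\Delta_{12}^2\mathbf 1\{\sigma_1=\sigma_2\}\big]\lesssim G^2\varepsilon. \tag{8}$$

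**Step 3: the weighting $g_{\rm ret}$.** An insertion changes $g_{\rm ret}$ only on $\mathcal T(\sigma)$. Since $\sum_\tau\mu(\tau)m(\tau)^2\le G^2$, Cauchy–Schwarz and (7) give the first part of (6).

Also $\Delta_{12}=0$ unless $\sigma_1=\sigma_2$, and $\delta_2=\mathbb E[\Delta_{12}\mid\Psi,X_2]$. By (8),
$$|\Gamma|\le\mathbb E(\Delta_{12}-\delta_2)^2\le\mathbb E\Delta_{12}^2\lesssim G^2\varepsilon .$$

**Step 4: the weighting $g_+$.** An insertion leaves the reach probability $g(\sigma)$ and all policies below $\sigma$ unchanged. Therefore
$$D:=\sum_\tau|g'(\tau)-g(\tau)|=g(\sigma)\,\|\pi'(\cdot\mid\sigma)-\pi(\cdot\mid\sigma)\|_1\le2g(\sigma).$$
The change in probability at the heavy action is minus the total change at the light actions. So the $\ell^1$ norm is at most twice its restriction to the light actions. By (5) and Lemmas 1 and 2,
$$\mathbb E[g(\sigma)D]\le2\,\mathbb E[I(\ell_\sigma+\ell'_\sigma)]\lesssim\varepsilon. \tag{9}$$
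We have $|\theta'-\theta|\le GD\le2Gg(\sigma)$. Thus $(\theta'-\theta)^2\le2G^2g(\sigma)D$, and (9) gives the first part of (6).

For the second part, symmetry gives
$$\Gamma=\mathbb E[\Delta_{12}\Delta_{21}]-2\,\mathbb E[\Delta_{12}\delta_1]+\mathbb E[\delta_1\delta_2].$$
If $\Delta_{12}\ne0$, then $\tau_1$ passes through $\sigma_2$. So $\sigma_2$ equals $\sigma_1$ or is an ancestor of it. We bound the three terms in turn.

- If $\Delta_{12}\Delta_{21}\ne0$, this relation holds in both directions, so $\sigma_1=\sigma_2$. Cauchy–Schwarz and (8) give $|\mathbb E\Delta_{12}\Delta_{21}|\lesssim G^2\varepsilon$.

- If $\Delta_{12}\ne0$, then $|\delta_1|\le2Gg^\Psi(\sigma_1)\le2Gg^\Psi(\sigma_2)$. Let $D_2$ be the quantity $D$ for the insertion of $X_2$ into $\Psi$. Since $\mathbb E[|\Delta_{12}|\mid\Psi,X_2]\le GD_2$, (9) gives
$$\mathbb E|\Delta_{12}\delta_1|\le2G^2\,\mathbb E[g^\Psi(\sigma_2)D_2]\lesssim G^2\varepsilon .$$

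- Finally, $|\mathbb E\delta_1\delta_2|\le\mathbb E\delta_1^2\lesssim G^2\varepsilon$.

This proves (6). ∎

### B.2 Optimality

**Theorem 5 (Optimality (formal)).** *Let $2\le A\le\min\{S,\sqrt N\}$ and $\kappa_0\ge4$. There exist a tree with at most $S$ nodes and $A$ actions per node, a proposal, and a local update with $\chi_+(B)\le\kappa_0$ for all $B$, such that every estimator $\nu$ based on $N$ particles satisfies*
$$\sup_{|m|\le G}\mathbb E(\nu-V_+)^2\gtrsim G^2\min\{1,\kappa_0\Lambda/N\}.$$
*The evaluations are exact, and $\nu$ may depend on everything except the unobserved values of $m$.*

Theorem 4 matches this bound when $\kappa_0\Lambda\le N$. Otherwise the constant estimate $0$ does.

*Proof.* **The tree.** One root action leads to a terminal state with return $0$ and has proposal probability $1/2$. The other enters a chain of $J\le S-1$ nodes.

Each chain node has one continuing action and $q\le A-1$ frontier actions. Each frontier trajectory has proposal probability $v$, where $Jqv\le1/4$. The last continuing action leads to a terminal state with return $0$. That trajectory receives the remaining probability, which is at least $1/4$.

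**The update.** The policy enters the chain with probability $\alpha$. At each chain node it continues, unless the node *fires*. A firing node chooses uniformly from a set $E$ of its unexpanded actions with $\mu(E)\ge u$, where $u\le1/4$. Taking $\alpha^2=\min\{1,\kappa_0u/2\}$ gives
$$\chi_+(B)\le2+\alpha^2/u\le\kappa_0 .$$

We will place a prior on $m$ with the following property. Given the batch, $m$ is constant on the set $E$ of the first firing node, and equals $G$ or $-G$ with equal probability. Whenever a node fires, $V_+$ then has posterior variance $\alpha^2G^2$. Consequently
$$\sup_m\mathbb E(\nu-V_+)^2\ge G^2\min\{1,\kappa_0u/2\}\,\mathbb P(\text{some node fires}). \tag{10}$$

**The logarithmic term.** Let $R=\min\{S,N\}\ge2$, and take
$$q=1,\qquad J=\lfloor\sqrt R\rfloor,\qquad u=v=\frac{\ln R}{4N}.$$
Then $J\le S-1$, and $Jv\le1/4$ because $\ln R\le\sqrt R$. Let the frontier values be independent and uniform on $\{-G,G\}$. A node fires when the batch misses its frontier action. This prior has the required property.

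Let $F$ count the firing nodes. Since $(1-v)^N\ge e^{-2vN}=R^{-1/2}$, we have $\mathbb EF\ge1/2$. Since $(1-2v)^N\le(1-v)^{2N}$, we have $\mathbb EF^2\le\mathbb EF+(\mathbb EF)^2$. Therefore
$$\mathbb P(F\ge1)\ge(\mathbb EF)^2/\mathbb EF^2\ge1/3 .$$

**The term $A$.** Take
$$J=q=A-1,\qquad v=\frac1{4N},\qquad u=\frac{qv}8.$$
The constraints hold because $A\le\min\{S,\sqrt N\}$.

Give node $j$ a dimension $k_j$, and give each of its frontier actions $a$ a public label $x_a\in\mathbb F_2^{k_j}$. The prior draws independent uniform vectors $y_j\in\mathbb F_2^{k_j}$ and assigns action $a$ the value $G(-1)^{\langle y_j,x_a\rangle}$.

Node $j$ fires if the labels of its expanded actions span a hyperplane and at least $q/4$ of its labels lie outside that hyperplane. It does not fire on evaluations inconsistent with every $y_j$, a case that never arises under the prior.

When node $j$ fires, exactly two vectors $y_j$ fit the batch, and they are equally likely. They assign opposite values to every action whose label lies outside the hyperplane. Both therefore split these actions into the same two classes of equal value. Let $E$ be the larger class, breaking ties by a fixed order of the actions. Then $\mu(E)\ge u$, the update is local, and the prior has the required property.

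It remains to choose the labels. Independently for each node, draw $k_j$ uniformly from $\{1,\dots,q\}$ and then draw its labels independently and uniformly.

Call a node *eligible* if the batch expands at most $q/2$ of its actions. Each action is expanded with probability at most $Nv=1/4$. By Markov's inequality, the number $J'$ of eligible nodes satisfies $\mathbb EJ'\ge q/2$.

Condition on the sampled trajectories, and consider an eligible node with $c$ expanded actions. It fires if the following three events occur.

1. Its dimension is $c+1$. This has probability $1/q$.
2. The $c$ expanded labels are linearly independent. Given the first event, this has probability at least $1-\sum_{r<c}2^{r-c-1}\ge1/2$.
3. At least half of its other labels lie outside their span. Given the first two events, this has probability at least $1/2$.

These events are conditionally independent across nodes, and $J'\le q$. Hence
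$$\mathbb P(\text{some node fires})\ge\mathbb E\big[1-e^{-J'/(4q)}\big]\ge\frac{\mathbb EJ'}{8q}\ge\frac1{16}.$$
Some fixed choice of dimensions and labels attains this probability.

The two constructions give (10) with constant firing probability, and with $u$ of order $\ln R/N$ and $A/N$ respectively. Taking the better of the two proves the theorem. ∎

### B.3 The original backup

**Theorem 6 (The original backup (formal)).** *Use the weighting $g_{\rm ret}$ and the assumptions of Theorem 4. Let $K$ be the number of distinct trajectories in $B_N$, and let $\hat Z=N^{-1}\sum_nw^{B_N}(\tau_n)$.*

*(i) With $\rho=W\big(\sqrt{A/N}+\|K\|_2/N\big)$,*
$$\|\hat Z-Z(B_N)\|_2\lesssim\rho,\qquad\|\hat Z\,(\nu^{\rm P}-V_{\rm ret})\|_2\lesssim G\rho .$$
*If all weights are also at least $1/W$, then $\|\nu^{\rm P}-V_{\rm ret}\|_2\lesssim GW\rho$.*

*(ii) Let $L$ be a power of two with $2\le L\le N$. There is an environment with two actions and $G=1$ in which PMCTS, started from the root alone with any proposal temperature, satisfies the following at iteration $\log_2L$. We have $K\le L$, the weights lie in $[1-\tanh\beta,\,2]$, and, over the whole run,*
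$$\mathbb E(\nu^{\rm P}-V_{\rm ret})^2\ge\frac1{5N}+\frac{c_\beta^2L^2}{16N^2},\qquad c_\beta=\min\Big\{\tanh\frac\beta4,\ \frac{\tanh\beta}2\Big\}.$$
*Here $\beta>0$ is the scale in (2) at a node whose expanded children are all new.*

On a fixed tree, $W<\infty$ and $K\le AS$, so $\rho=O(N^{-1/2})$. In that setting, [1, Appendix D.1] shows that $Z(B_N)$ exceeds a positive constant with probability tending to one. Part (i) therefore recovers the rate $O_{\mathbb P}(N^{-1/2})$.

The default constants of [1] give $\beta=5.1$ and $c_\beta>0.49$. With $L=N$, part (ii) then gives root MSE above $0.12$. In the same run, Theorem 4 gives MSE $O(1/N)$ for the leave-one-out backup.

*Proof.* **(i)** Let $\tilde\theta=\hat Z\nu^{\rm P}$. Its summands agree with those of (4) except at the $K$ stored particles. Thus
$$|\tilde\theta-\hat\theta|\le\frac WN\sum_{n\text{ stored}}|Y_n|.$$
Conditioning on trajectories and tickets bounds the $L^2$ norm of the right side by $GW\|K\|_2/N$. Theorem 4 then gives $\|\tilde\theta-\theta(B_N)\|_2\lesssim G\rho$. Replacing every return by $1$, while keeping the weights, gives the bound for $\hat Z$. The rest follows from $|V_{\rm ret}|\le G$ and
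$$\hat Z(\nu^{\rm P}-V_{\rm ret})=\big(\tilde\theta-\theta(B_N)\big)-V_{\rm ret}\big(\hat Z-Z(B_N)\big).$$

**(ii)** Write $L=2^{h+1}$. Take a complete binary environment with a uniform prior and no discounting. All rewards are zero, except that the two actions at each depth-$(h+1)$ state end the episode with rewards $+1$ and $-1$.

Evaluate states of depth at most $h$ by their exact prior value $0$. Evaluate states of depth $h+1$ by one independent rollout per particle. Through iteration $h+1$ we have $m\equiv0$, so $V_{\rm ret}=V_+=0$.

The depth of the tree grows by at most one per iteration. Before iteration $h+1$, all search values are therefore zero, and both selection and proposal are uniform.

A given depth-$h$ node is absent at the start of iteration $h+1$ only if, for some $j\le h$, iteration $j$ missed the available action leading to depth $j$ on its path. This has probability at most
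$$\sum_{j=1}^h(1-2^{-j})^N\le\sum_{k\ge1}e^{-2^k}<0.16 .$$
Call a particle of iteration $h+1$ *deep* if it reaches depth $h+1$. The expected number of deep particles is at least $0.8N$. The expected number of stored deep particles is at least $0.84(1-e^{-1})L\ge L/2$.

Particles that are not deep have return $0$ and weight $1$. Consider a deep leaf with stored evaluation $y\in\{-1,1\}$.

- If its sibling is unexpanded, the sibling's completed value is $v_{\rm mix}=(0+y)/2$. By (2), the leaf has weight $1+\tanh(\beta y/4)$.
- If its sibling has stored evaluation $y'$, the leaf has weight $1+\tanh(\beta(y-y')/2)$.

Sibling weights sum to $2$, which gives the stated range of weights. Writing $w_n$ for the weight of particle $n$, we have
$$\tilde\theta=\frac1N\sum_nY_n+\frac1N\sum_n(w_n-1)Y_n .$$
Flipping all rollout signs preserves the distribution, negates the first term and fixes the second. The two terms are therefore orthogonal. The first has second moment at least $0.8/N$.

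Given trajectories and tickets, $(w_n-1)Y_n$ has mean $\tanh(\beta/4)$ or $\frac12\tanh\beta$ for a stored deep particle. It has mean zero for every other particle. So the second term has mean at least $c_\beta L/(2N)$.

Finally, $\hat Z\le2$ gives $\mathbb E(\nu^{\rm P})^2\ge\mathbb E\tilde\theta^2/4$, which is the claim. ∎

### B.4 Extensions

**Other nodes.** Condition on which particles visit a node $s$. These particles are i.i.d. from the proposal in its subtree. By locality, the policy in that subtree depends on them alone. The upper bounds therefore apply to the subtree whenever at least three particles visit $s$.

**A whole search.** Suppose that in each of $M$ iterations the evaluated policy is the one updated with the first $N-1$ particles. By Theorem 4, the root errors $\hat\theta_+-\theta_+(B_{N-1})$ are martingale differences. The MSE of their average is therefore
$$O\big(G^2\bar\kappa\,(A+\ln N)/(NM)\big),$$
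where $\bar\kappa$ is the expected value of $\kappa$, averaged over iterations.

**Averaged evaluations.** Suppose (2) uses the mean of all evaluations at a leaf. Assume that the resulting single-particle action values lie in an interval of length $r$. Assume also that $\beta(s)\le\bar\beta$ depends on the batch only through the set of expanded actions.

Inserting a particle at a leaf with $c\ge1$ other particles moves its action value by at most $r/(c+1)$. The completed value moves in the same direction, and by no more. Each log-probability therefore moves by at most $\bar\beta r/(c+1)$.

Thus (5) holds for all $c\ge0$ with $I$ replaced by $k/(c+1)$, where $k=\max\{1,\bar\beta r\}$. This update ignores tickets, and $1/(c+1)$ is the conditional mean of $I$ given all trajectories and evaluations. Inequalities (7) and (9) are linear in $I$, so Theorem 4 holds with its MSE bound multiplied by $k$.

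**Biased evaluations.** The upper bounds use $m$ only as the conditional mean of $Y$. They therefore apply to a deterministic value network. If its bootstrapped returns differ from the true ones by at most $b$, the error relative to the true policy value increases by at most $b$.
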